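# The Nuclear Rank of Low-Rank Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The atomic norm of a third order symmetric tensor is the optimal value of a Burer-Monteiro program, provided the factor matrix has enough columns. When the rank decomposition attains the norm, as many columns as the rank are enough. We ask how many are needed when only the rank $r$ is known, and show that the answer is $(1+o(1))\,r^3/6$. This many columns are necessary for an open set of linearly independent factors, although the rank decomposition is then unique. We also show that every symmetric tensor in dimension $n$ attains its atomic norm with at most $(n^3+5n)/6$ terms, and that for even $n$ this is optimal up to an additive $O(n)$.**

## I. Introduction

A symmetric matrix of rank $r$ attains its nuclear norm with $r$ rank-one terms. For this reason the matrix nuclear norm can be computed through a factorization with only $r$ columns. The same device is used for tensors, where the shortest decomposition and the cheapest one may differ. This paper determines how far apart their lengths can be.

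### A. The Width of a Tensor Factorization

Let $\mathrm{Sym}^3(\mathbb R^n)$ be the space of third order symmetric tensors, of dimension $N=\binom{n+2}{3}$. For a matrix $X$ with columns $x_p$, write $\mathbb T(X)=\sum_p x_p^{\otimes3}$. The (symmetric) *rank* of $T$ is the least number of columns of an $X$ with $T=\mathbb T(X)$. The atomic norm of $T$ is

$$\|T\|_{\mathcal A}=\min\Big\{\sum_p\lambda_p:\ T=\sum_p\lambda_pu_p^{\otimes3},\ \lambda_p>0,\ u_p\in\mathbb S^{n-1}\Big\}.\tag{1}$$

A decomposition attaining (1) is called *atomic*. Li and Tang [14] compute (1) through the nonconvex program

$$\operatorname*{minimize}_{X\in\mathbb R^{n\times\tilde r}}\ \sum_{p=1}^{\tilde r}\|x_p\|_2^3\quad\text{subject to}\quad T=\mathbb T(X).\tag{2}$$

Their Proposition 2 shows that (2) has value $\|T\|_{\mathcal A}$ at every width $\tilde r\ge r$, assuming that an $r$-term decomposition of $T$ is atomic. We ask what remains without that assumption:

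*If $T$ is only known to have rank $r$, what width makes (2) exact?*

### B. Our Contributions

Our first result answers the question with the sharp leading constant: the required width is $(1+o(1))r^3/6$. The lower bound holds for an open set of linearly independent factors. It persists under small noise and weak regularization, and when nonsymmetric terms are allowed. In particular, a tensor of rank $n$ in $\mathbb R^n$, described by $n^2$ numbers, can require asymptotically as many atoms as the dimension $N$ of the whole space.

Our second result concerns the worst tensor in a given dimension. Carathéodory's bound $N$ can be lowered by $\binom n2$, the dimension of the orthogonal group. For even $n$ it cannot be lowered by more than a further $O(n)$.

### C. Related Works

**Atomic Tensor Decomposition.** Incoherence conditions under which a rank decomposition is atomic are given in [13], [14]. For random nonsymmetric factors, Kivva and Potechin [11] reach rank $n^{3/2}/\mathrm{polylog}(n)$. In the other direction, Derksen [7] showed that the standard algorithm for matrix multiplication attains the nuclear norm, although it is not the shortest decomposition.

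**Nuclear Rank.** Friedland and Lim [10] introduced the nuclear rank, the least length of a norm-attaining decomposition. They proved that it is semicontinuous and at most the dimension of the tensor space. Chen, Zhang and Jiang [6] recently used this bound to size an exact semidefinite representation of the nuclear norm. The ordinary rank is always $O(n^2)$ [4]. We know of no earlier lower bound on the nuclear rank that is cubic in the rank.

**Carathéodory Numbers.** Nonnegative polynomials with finitely many zeros give lower bounds on the number of atoms in moment problems [9]. By this method, di Dio and Kummer [8] showed that Carathéodory's bound is asymptotically tight for truncated moment problems in many variables. We borrow the method, but must work with a cubic form on a sphere and keep the moment tensor of low rank. Bárány and Karasev [3] asked for bounds on Carathéodory numbers of orbits in terms of the dimension of the group. Our upper bound is of that kind.

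## II. Nuclear Rank at a Given Rank

### A. Problem Formulation

Let $\operatorname{rank}_*(T)$, the *nuclear rank* of $T$, be the least number of terms in an atomic decomposition. Program (2) attains its minimum whenever it is feasible. Hence its value equals $\|T\|_{\mathcal A}$ if and only if $\tilde r\ge\operatorname{rank}_*(T)$. We use two basic facts.

**(F1)** For each $K$, the set $\{T:\operatorname{rank}_*(T)\ge K\}$ is open [10, Prop. 4.4].

**(F2)** If $T\in\mathrm{Sym}^3(E)$ for a subspace $E$, then every atomic decomposition of $T$ has its factors in $E$. Otherwise, projecting the factors onto $E$ would lower the cost.

### B. Connection to Dual Polynomials

A *dual polynomial* is a cubic form $q(u)=\langle Q,u^{\otimes3}\rangle$, with $Q$ symmetric, whose maximum on the unit sphere is $1$. Its *contact set* is $S=\{u\in\mathbb S^{n-1}:q(u)=1\}$. The following is a parametrized form of an argument of di Dio and Schmüdgen [9] (see [8, Thm. 2.4]).

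**Proposition 1.** *Suppose $S$ is finite. Let $v\mapsto T(v)$ be a polynomial map from an open ball into the convex cone generated by $\{u^{\otimes3}:u\in S\}$. If the tensors $T(v)$ span a space of dimension $K$, then $\operatorname{rank}_*(T(v))\ge K$ for some $v$.*

*Proof:* Every decomposition in (1) has $\sum_p\lambda_p\ge\langle Q,T\rangle$, with equality exactly when all its factors lie in $S$. So the atomic decompositions of $T(v)$ use only points of $S$.

If the conclusion failed, the ball would be covered by the finitely many algebraic sets $\{v:T(v)\in W\}$, where $W$ is spanned by fewer than $K$ of the tensors $u^{\otimes3}$, $u\in S$. A proper algebraic set has measure zero. Hence a single $W$ would contain every $T(v)$, a contradiction. ∎

### C. Main Result I

**Theorem 1.** *There is an absolute constant $c$ such that the following hold for all $n\ge r\ge2$.*

*(i) Every $T\in\mathrm{Sym}^3(\mathbb R^n)$ of rank at most $r$ has $\operatorname{rank}_*(T)\le(r^3+5r)/6$.*

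*(ii) There is a nonempty open set $\Omega\subset\mathbb R^{n\times r}$ of matrices with linearly independent columns such that*

$$\operatorname{rank}_*(\mathbb T(X))\ \ge\ K_r:=\frac{r^3}{6}-c\,r^{11/4}\log r\qquad\text{for all }X\in\Omega.$$

**Corollary 1.** *Let $T^\star=\mathbb T(X)$ with $X\in\Omega$. At every width $\tilde r<K_r$, the value of (2) for $T^\star$ is strictly larger than $\|T^\star\|_{\mathcal A}$. Moreover, if $\|Y-T^\star\|_F$ and $\tau\ge0$ are small enough, with $Y$ symmetric, then the minimizer of $\frac12\|T-Y\|_F^2+\tau\|T\|_{\mathcal A}$ has nuclear rank at least $K_r$.*

**Corollary 2.** *The set $\Omega$ can be chosen so that the bound in (ii) also holds when arbitrary unit rank-one terms $x\otimes y\otimes z$ are allowed in (1).*

*Remark:* For $X\in\Omega$, the tensor $\mathbb T(X)$ has rank exactly $r$, and its rank decomposition is unique by Kruskal's theorem [12]. Theorem 1 is about exact optimality. We do not bound the condition number of $X$ or the size of the gap in Corollary 1.

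### D. Proof: A Dual Polynomial with Many Contact Points

Part (i) follows from (F2) and Theorem 2 below. For (ii) we may assume that $r$ is large, by increasing $c$.

The idea is to let the contact points encode $L$ random variables, each with $2^s$ values, where $L2^s\approx r$. When the variables are independent, the third moment tensor has rank about $L2^s$. Weak three-way dependence adds very little rank, yet moves the tensor in about $(L2^s)^3/6$ linearly independent directions.

*1) Coordinates:* Let $L\ge3$, $s\ge4$ and $t=Ls$. Partition $[t]$ into blocks $I_1,\dots,I_L$ of size $s$. Let $\mathcal S$ consist of

- the *block sets*, which are the nonempty subsets of a single block, and
- the *links*, which are the two-element sets meeting two blocks.

We work in $\mathbb R^{\mathcal S}$, which has dimension at most $L2^s+t^2$. A *triangle* is a triple $\Delta=\{A,B,C\}\subset\mathcal S$ with empty symmetric difference $A\triangle B\triangle C$. Put $x^\Delta=x_Ax_Bx_C$. For $\sigma\in\{\pm1\}^t$, put $\chi_A(\sigma)=\prod_{a\in A}\sigma_a$.

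*2) The Dual Polynomial:*

**Lemma 1.** *There are a dual polynomial on $\mathbb R^{\mathcal S}$ with finite contact set $S$, and a vector $\rho$ with strictly positive entries, such that*

$$u(\sigma):=\big(\rho_A\chi_A(\sigma)\big)_{A\in\mathcal S}\in S\qquad\text{for all }\sigma\in\{\pm1\}^t.$$

*Proof:* For weights $w$ on the triangles, let $q_w(x)=\sum_\Delta w_\Delta x^\Delta$, and let $\lambda(w)$ be its maximum on the unit sphere. Each $q_w$ is invariant under the sign changes $x_A\mapsto\chi_A(\sigma)x_A$.

Start from the weights $w^0$ for which

$$q_{w^0}(x)=\sum_{a<b}x_{\{a\}}x_{\{b\}}x_{\{a,b\}}.$$

This is the cubic that Nesterov [15] associates with a graph, here the complete graph. Fix the singleton coordinates and let $\alpha=\sum_ax_{\{a\}}^2$. By Cauchy-Schwarz, the maximum over the other coordinates is

$$\Big[\tfrac12(1-\alpha)\Big(\alpha^2-\sum_ax_{\{a\}}^4\Big)\Big]^{1/2}.$$

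So every maximizer has $0<\alpha<1$ and $x_{\{a\}}^2=\alpha/t$ for all $a$. By compactness, for $w$ near $w^0$, every maximizer of $q_w$ still has all singleton coordinates nonzero.

The function $\lambda$ is convex, hence differentiable almost everywhere. Choose a point of differentiability $w$ near $w^0$ with all entries positive. If $u$ maximizes $q_w$, then $(u^\Delta)_\Delta$ is a subgradient of $\lambda$ at $w$, so it equals $\nabla\lambda(w)$. The Lagrange condition $\nabla q_w(u)=3\lambda(w)u$ gives

$$3\lambda(w)\,u_A^2=\sum_{\Delta\ni A}w_\Delta u^\Delta .$$

Hence all maximizers have the same vector $\rho$ of absolute values, and there are finitely many of them.

Since $w>0$, the vector $\rho$ is itself a maximizer, and so is each $u(\sigma)$. If $|A|\ge2$ and $a\in A$, then $\Delta=\{A,\{a\},A\setminus\{a\}\}$ is a triangle. The Lagrange condition then gives

$$3\lambda(w)\rho_A\ge w_\Delta\,\rho_{\{a\}}\,\rho_{A\setminus\{a\}}.$$

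By induction on $|A|$, every $\rho_A$ is positive. Take $q=q_w/\lambda(w)$. ∎

*3) A Low-Rank Family:* Take a parameter $v_A$ for each block set with $|A|\ge4$, and set $v_A=0$ for the other sets. Each block carries $m=2^s-O(s^3)$ parameters. With $\sigma$ uniform on $\{\pm1\}^t$, define

$$g_i=\sum_{A\subseteq I_i}v_A\chi_A,\qquad h_v=1+\sum_{i<j<k}g_ig_jg_k,\qquad T(v)=\mathbb E\big[h_v(\sigma)\,u(\sigma)^{\otimes3}\big].$$

For $v$ in a small ball about $0$ we have $h_v>0$, so $T(v)$ lies in the cone of Proposition 1.

**Lemma 2.** *Every $T(v)$ has rank at most $L2^s+2t^3$. As $v$ ranges over any open ball, the $T(v)$ span a space of dimension at least $\binom L3m^3$.*

*Proof:* Let $x\cdot y\cdot z$ denote the sum of the six permutations of $x\otimes y\otimes z$. It has rank at most $4$, because

$$x\cdot y\cdot z=\tfrac14\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,(x+\epsilon y+\epsilon'z)^{\otimes3}.$$

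The entries of $T(v)$ are

$$T(v)_{ABC}=\rho_A\rho_B\rho_C\ \mathbb E\big[h_v\,\chi_{A\triangle B\triangle C}\big].\tag{3}$$

First consider $T(0)$, which by (3) is supported on the triangles. A triangle without links lies in a single block. The triangles in block $i$ together contribute $\mathbb E[(P_iu(\sigma))^{\otimes3}]$, where $P_i$ projects onto the coordinates $A\subseteq I_i$. Since $P_iu(\sigma)$ takes $2^s$ values, this contribution has rank at most $2^s$.

A triangle with exactly one link $\{a,b\}$ must be $\{\{a\},\{b\},\{a,b\}\}$. Two links in a triangle must intersect, since otherwise their symmetric difference is not in $\mathcal S$. Such a triangle is therefore $\{\{a,b\},\{b,c\},\{a,c\}\}$. So at most $\binom t2+\binom t3\le t^3/6$ triangles contain a link, and each contributes rank at most $4$.

Next consider $T(v)-T(0)$. By (3), its $(A,B,C)$ entry vanishes unless $A\triangle B\triangle C$ meets each of three blocks in at least four elements. The links among $A,B,C$ supply at most three elements to any block. Hence $A,B,C$ must be block sets from three different blocks, and in that case

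$$T(v)_{ABC}=\rho_A\rho_B\rho_C\,v_Av_Bv_C.\tag{4}$$

It follows that

$$T(v)-T(0)=\sum_{i<j<k}y_i\cdot y_j\cdot y_k,\qquad y_i=\sum_{\emptyset\ne A\subseteq I_i}\rho_Av_Ae_A .$$

The rank of $T(v)$ is thus at most $L2^s+\frac46t^3+4\binom L3\le L2^s+2t^3$.

Finally, the entries (4) include nonzero multiples of $\binom L3m^3$ distinct monomials in $v$. These are linearly independent functions on any open ball, which gives the bound on the span. ∎

*4) Choice of Parameters:* Choose $s$ with $r^{3/4}\log r\le2^s<2r^{3/4}\log r$, and let $L=\lfloor r/2^s\rfloor-1$. Then $t=O(r^{1/4})$, so $2t^3\le2^s$ for large $r$. Both $|\mathcal S|$ and the rank of $T(v)$ are therefore at most $(L+1)2^s\le r$. Also

$$\binom L3m^3\ge\frac{((L-2)m)^3}{6}=\frac{\big(r-O(r^{3/4}\log r)\big)^3}{6}\ge K_r$$

for a suitable $c$.

Proposition 1 and Lemma 2 give a $v$ with $\operatorname{rank}_*(T(v))\ge K_r$. By (F2), embedding $\mathbb R^{\mathcal S}$ isometrically in $\mathbb R^n$ preserves the nuclear rank. Write $T(v)=\mathbb T(X_0)$ with $X_0\in\mathbb R^{n\times r}$. By (F1), the bound holds for all $X$ in an open neighborhood of $X_0$. Let $\Omega$ consist of the matrices of full column rank in this neighborhood. This proves Theorem 1. ∎

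### E. Proofs of the Corollaries

*Proof of Corollary 1:* The first claim follows from Section II-A. For the second, comparing the minimizer $\hat T$ with $Y$ gives $\|\hat T-Y\|_F^2\le2\tau\|Y\|_{\mathcal A}$. So $\hat T$ is close to $T^\star$, and (F1) applies. ∎

*Proof of Corollary 2:* View the tensor $Q$ from Lemma 1 as a trilinear form. By Banach's theorem [2], the maximum of a symmetric multilinear form over unit vectors equals the maximum of its absolute value on the diagonal. Thus $Q(x,y,z)\le1$ for unit vectors. We show that equality forces $x,y,z$ to be parallel.

Suppose equality holds and they are not all parallel. We first find nonparallel unit vectors $a,b$ with $Q(a,a,b)=1$. This is immediate if two of $x,y,z$ are parallel. Otherwise, the symmetric contraction $Q(\cdot,\cdot,z)$ exchanges $x$ and $y$, so $x\pm y$ are orthogonal eigenvectors with eigenvalues $\pm1$. One of them is not parallel to $z$. Normalize it to get $a$, and take $b=\pm z$.

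Now $Q(a,\cdot,\cdot)$ exchanges $a$ and $b$, so it acts as a reflection on their plane. Choose orthonormal coordinates in that plane with $a=(1,0)$ and $b=(\cos\phi,\sin\phi)$. Then $Q_{111}=-Q_{122}=\cos\phi$ and $Q_{112}=\sin\phi$, so for some $\kappa$,

$$q(\cos\theta,\sin\theta)=\cos(3\theta-\phi)+\kappa\sin^3\theta.$$

At the three maxima of the cosine, $\sin\theta$ takes both signs. Hence $q\le1$ forces $\kappa=0$, and $S$ contains three points summing to zero. This is impossible, since coordinate $A$ of every point of $S$ is $\pm\rho_A\ne0$.

Pairing with $Q$ as in Proposition 1 now shows that every norm-attaining decomposition of $T(v)$ is symmetric. Facts (F1) and (F2) also hold with nonsymmetric terms, so the rest of the proof is unchanged. ∎

## III. Nuclear Rank at a Given Dimension

Theorem 1 shows that the largest nuclear rank in dimension $n$ is asymptotic to $N=n^3/6+n^2/2+n/3$. In this section we study the second-order term.

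### A. Carathéodory's Theorem with Symmetry

Let a compact group $H$ act orthogonally on a Euclidean space. Generators of its invariant ring define a polynomial map $\pi_H$ whose fibers are exactly the orbits.

We use three standard facts about a nonempty semialgebraic set $Z$ [5, §2.8]: $\dim\overline Z=\dim Z$, $\dim(\overline Z\setminus Z)<\dim Z$, and semialgebraic bijections preserve dimension. We also use the fact that boundary points with a unique outer unit normal are dense in the boundary of a convex body [16, §2.2]. Interiors, boundaries and normals of a convex set are taken within its affine hull.

**Proposition 2.** *Let $\mathcal C$ be a nonempty, compact, semialgebraic, $H$-invariant set. Let $F=\operatorname{conv}\mathcal C$ and $d=\dim\pi_H(F)$. Every point of $\partial F$ is a convex combination of at most $d$ points of $\mathcal C$, and every point of $F$ is a convex combination of at most $d+1$.*

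*Proof:* We induct on $\dim F$, the case of a point being trivial. An interior point lies on a segment from a point of $\mathcal C$ to a boundary point, so it suffices to treat $\partial F$. The convex combinations of $d$ points of $\mathcal C$ form a compact set. It therefore suffices to treat $T\in\partial F$ with a unique outer unit normal $Q$.

Let $F'=\operatorname{conv}(\mathcal C\cap F')$ be the face exposed by $Q$, and let $H'$ be the stabilizer of $Q$. A hyperplane supporting $F$ at an interior point of $F'$ contains $F'$, and hence $T$. So $Q$ is the only outer unit normal to $F$ at such a point.

Consequently, an element of $H$ that maps one interior point of $F'$ to another belongs to $H'$. Thus $\pi_H$ and $\pi_{H'}$ have the same fibers on the interior of $F'$, which gives

$$\dim\pi_{H'}(F')=\dim\pi_H(F')\le\dim\pi_H(\partial F)\le d-1.$$

The last inequality holds because $\pi_H(\partial F)$ is disjoint from $\pi_H(\operatorname{int}F)$ and lies in its closure. By induction, applied to $\mathcal C\cap F'$ and $H'$, the point $T$ needs at most $d$ points. ∎

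### B. Main Result II

**Theorem 2.** *Let $R(n)$ be the largest nuclear rank in $\mathrm{Sym}^3(\mathbb R^n)$. For every $n$,*

$$R(n)\le\binom{n+2}{3}-\binom n2=\frac{n^3+5n}{6}.$$

*For even $n$, $R(n)\ge n^3/6-O(n)$.*

*Remark:* For symmetric matrices the same count gives $\binom{n+1}2-\binom n2=n$, which is exact. For odd $n$, passing to dimension $n-1$ gives only $R(n)\ge n^3/6-O(n^2)$. We do not know whether the upper bound is attained for large $n$.

### C. Proof of Theorem 2

*1) Upper Bound:* Apply Proposition 2 to $\mathcal C=\{u^{\otimes3}:u\in\mathbb S^{n-1}\}$ and $H=O(n)$, so that $F$ is the unit ball of the atomic norm. No nonzero skew-symmetric matrix annihilates $\sum_ie_i^{\otimes3}$ under the infinitesimal action. The orbits therefore have dimension $\binom n2$ on a dense Zariski-open set, and $d\le N-\binom n2$. Every nonzero tensor is a positive multiple of a point of $\partial F$, which proves the bound.

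*2) The Dual Polynomial:* Let $n=2k$ with $k$ large. Identify $\mathbb R^n$ with $\mathbb C^k$, with indices in $\mathbb Z_k$. We use a conjugated variant of Klein's cubic (see [1]):

$$\operatorname{Re}\sum_iz_i^2\,\bar z_{i+1}.\tag{5}$$

Let $\lambda$ be the maximum of $f(x)=\sum_ix_i^2x_{i+1}$ on the unit sphere of $\mathbb R^k$. A vector supported on two adjacent indices shows that $3\lambda\ge2/\sqrt3$. Call a nonnegative maximizer $\rho$ of $f$ a *profile*. Profiles exist, and they satisfy

$$\rho_{i-1}^2+2\rho_i\rho_{i+1}=3\lambda\rho_i.\tag{6}$$

**Lemma 3.** *There are finitely many profiles, and all are strictly positive. For large $k$, each profile $\rho$ has the following properties.*

*(a) The matrix $(\rho_{a+p}^2)_{p,a\in\mathbb Z_k}$ has nullity $O(1)$.*

*(b) If $2d\ne0$ in $\mathbb Z_k$, then $1,\rho_p,\rho_{p+d}$ are linearly independent functions of $p$.*

*Proof:* By (6), $\rho_i=0$ implies $\rho_{i-1}=0$, so $\rho>0$.

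For finiteness, it is enough to show that the system (6) has no complex solution at infinity. Suppose $x\neq0$ satisfies $x_{i-1}^2+2x_ix_{i+1}=0$ for all $i$. As before, no $x_i$ vanishes. The nonzero numbers $\mu_i=x_i^2x_{i+1}$ satisfy $\mu_{i-1}=-2\mu_i$, so $\mu_0=(-2)^k\mu_0$, a contradiction.

Next we show that $\rho$ is localized. Let $\delta=1/20$ and $J=\{i:\rho_i\ge\delta\}$. The set $J$ is nonempty because $\max_i\rho_i\ge\lambda$.

Suppose two elements of $J$ are at cyclic distance more than $\ell$. Each open arc between them contains an entry at most $\ell^{-1/2}$. Setting these two entries to zero lowers $f$ by at most $4\ell^{-1/2}$. It also splits $\rho$ into two noninteracting parts, with squared norms $\alpha,\beta\ge\delta^2$ and $\alpha+\beta\le1$. Hence

$$\lambda-4\ell^{-1/2}\le\lambda(\alpha^{3/2}+\beta^{3/2})\le\lambda\sqrt{1-\delta^2},$$

which bounds $\ell$. After a cyclic shift, $J\subseteq\{1,\dots,c_0\}$ for an absolute constant $c_0$.

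(a) For $c_0+2\le i\le k-1$ we have $3\lambda-2\rho_{i+1}>1$. So (6) gives $\rho_i\le\rho_{i-1}^2\le\delta\rho_{i-1}$. The polynomial $P(x)=\sum_{i=0}^{k-1}\rho_i^2x^i$ is therefore bounded by an absolute constant on the complex disc $|x|\le10$. Since $P(1)=1$, Jensen's formula shows that $P$ has $O(1)$ zeros in $|x-1|\le2$. Up to a row permutation the matrix in (a) is circulant, and its nullity is the number of $k$-th roots of unity at which $P$ vanishes.

(b) The profile has no nonzero period, because some multiple of that period would move $J$ by at least $k/3$. Let $\tilde\rho\ne0$ be $\rho$ minus its mean. A linear dependence would give $\beta\tilde\rho_p+\gamma\tilde\rho_{p+d}=0$ for all $p$, with real $(\beta,\gamma)\ne0$. Taking norms gives $|\beta|=|\gamma|$, so $2d$ would be a period. ∎

By the triangle inequality, (5) divided by $\lambda$ is a dual polynomial. Its contact set $S$ consists of the points $(\rho_i\zeta^{2^i})_i$, where $\rho$ is a profile and $\zeta^{2^k-1}=1$. In particular $S$ is finite.

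Proposition 1, applied to positive combinations of the atoms from $S$, gives

$$R(n)\ge N-\nu,\tag{7}$$

where $\nu$ is the dimension of the space of cubic forms vanishing on $S$. It remains to show that $\nu\le2k^2+O(k)$.

*3) Weights of Monomials:* We may count complex cubic forms in $z,\bar z$. Give $z_i$ the weight $2^i$ and $\bar z_i$ the weight $-2^i$, modulo $2^k-1$. Fix a profile $\rho$. Its cyclic shifts are profiles too, so $S$ contains the points $(\rho_{i+p}\zeta^{2^i})_i$ for all $p\in\mathbb Z_k$.

At these points, a monomial of weight $\omega$ equals $\zeta^\omega$ times a positive function of $p$, which we call its *modulus*. Distinct characters are linearly independent. Hence

$$\nu\le\sum_\omega\nu_\omega,$$

where $\nu_\omega$ is the dimension of the space of linear relations among the moduli of the cubic monomials of weight $\omega$. Two observations identify the monomials of equal weight.

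**(W1)** *In a minimal vanishing sum of at most six terms $\pm2^i$ modulo $2^k-1$, the exponents are within cyclic distance $10$ of one another.*

To see this, rotate the exponents into $[0,k-4]$, which is possible for large $k$. The sum then vanishes as an integer. Suppose consecutive exponents $a<a'$ differ by at least $3$. The terms with exponent at most $a$ sum to a multiple of $2^{a+3}$ of absolute value at most $5\cdot2^a$. They therefore sum to zero, contradicting minimality.

**(W2)** *Up to conjugation, the only pairs of distinct quadratic monomials with equal nonzero weight are*

$$\{z_{i-1}^2,\ z_{i+1}\bar z_i\}\ \text{ of weight }2^i,\qquad\{z_iz_{i+1},\ z_{i+2}\bar z_i\}\ \text{ of weight }3\cdot2^i.$$

After the same rotation, this is a statement about integers. The odd parts of $2^a+2^a$, $2^{a+d}+2^a$ and $2^{a+d}-2^a$, for $d\ge1$, are $1$, $2^d+1$ and $2^d-1$. Only the values $1$ and $3$ occur twice.

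*4) Local Weights:* Call a weight $\omega$ *local* if it is the weight of a cubic monomial $M$ whose indices are within distance $50$ of one another. There are $O(k)$ local weights, and they include $0$ and all $\pm2^j$. By (W1), only $O(k)$ monomials have weight $0$, so $\nu_0=O(k)$.

Let $\omega\ne0$ be local, with $M$ as above, and let $M'$ also have weight $\omega$. Split the six-term difference of the two weights into minimal vanishing sums. If each of these involves a term of $M$, then (W1) leaves $O(1)$ choices for $M'$. Otherwise $M'$ is $|z_a|^2z_j$ or $|z_a|^2\bar z_j$, with the last factor determined by $\omega$. By Lemma 3(a), the moduli of these $k$ monomials satisfy only $O(1)$ independent relations.

Thus $\nu_\omega=O(1)$, and the local weights contribute $O(k)$ in total.

*5) Nonlocal Weights:* Suppose distinct monomials $M,M'$ have the same nonlocal weight $\omega$, and split the difference as before. By (W1) there is more than one minimal sum. None lies entirely within $M$ or within $M'$, since $\omega$ is not $0$ or $\pm2^j$.

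If one of the sums has two terms, then $M$ and $M'$ have a common factor, and (W2) applies to the cofactors. Otherwise there are two sums of three terms, and one of them equates two terms of $M$ with a single $\pm2^i$. In either case

$$\omega=\pm3\cdot2^i\pm2^j\qquad\text{or}\qquad\omega=\pm2^i\pm2^j,$$

and $i,j$ are at distance more than $40$ because $\omega$ is nonlocal.

Apply (W1) to the difference between this expression and the weight of any cubic monomial of weight $\omega$. It shows that the monomial is a product of two factors, one for each of the two displayed summands. One factor is linear, and the other is quadratic and listed in (W2). Divide all moduli by $\rho_{i+p}\rho_{j+p}$.

- For $\omega=\pm3\cdot2^i\pm2^j$ there are two monomials. They give $\rho_{i+1+p}$ and $\rho_{i+2+p}$, so $\nu_\omega=0$ by Lemma 3(b).
- For $\omega=\pm2^i\pm2^j$ there are four monomials. By (6) they give
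$$\rho_{i+1+p},\qquad3\lambda-2\rho_{i+1+p},\qquad\rho_{j+1+p},\qquad3\lambda-2\rho_{j+1+p}.$$
By Lemma 3(b), $\nu_\omega=1$ unless $2(i-j)=0$ in $\mathbb Z_k$. There are at most $4\binom k2$ such weights. Only $O(k)$ of them are exceptional, and those have $\nu_\omega\le4$.

*6) Combining the Counts:* We obtain $\nu\le2k^2+O(k)=n^2/2+O(n)$. By (7), $R(n)\ge n^3/6-O(n)$. ∎
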